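# Brownian Braids, a Sum Rule, and the Virial Coefficients of Anyons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of $N$ anyons is a sum over braids weighted by Wiener measure. We prove an exact sum rule for these weights. It holds for every $N$ and every finite-dimensional unitary representation of the braid group in which an elementary exchange has its eigenvalues on the closed upper half of the unit circle. For braids whose permutation is an $N$-cycle, it gives the joint law of exponent sum and area, and the mean Hecke characters and Alexander polynomial on an arc of the unit circle. For ideal abelian anyons we then prove that the third virial coefficient is analytic in the statistics parameter $\alpha$, and we find all virial coefficients to third order at the boson point. The fourth coefficient, and infinitely many others, contain a nonzero term $|\alpha|^3$. This disproves the conjecture of Kristoffersen, Mashkevich, Myrheim and Olaussen that only the second coefficient is singular.

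## 1. Introduction

The world lines of $N$ identical particles in a plane form a braid, and a choice of statistics is a unitary representation of the braid group $B_N$ [1]. For abelian anyons an elementary exchange gives the phase $e^{i\pi\alpha}$, with bosons at $\alpha=0$ and fermions at $\alpha=1$. Each coefficient of the virial series $P=\rho+\sum_{n\ge2}A_n\rho^n$ is therefore a weighted count of braids. For two strands the count is known [2]. In thermal units it gives
$$A_2=-\tfrac14+|\alpha|-\tfrac12\alpha^2,\qquad |\alpha|\le1,$$
with a cusp at the boson point.

Jain and Alonso [3], starting from chaotic eigenstates, were led to sort braids by permutation and exponent sum. They pointed out that the equation of state imposes sum rules on such a count, and that the count governs the Fourier series of $A_3$. They counted words in the generators. We use instead the Wiener weights with which braids enter the partition function [4]. Is there an exact sum rule for these weights for every $N$? And how do the higher $A_n$ depend on $\alpha$?

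Let $K$ be the exponent sum, and let $E_N$ be the average over Brownian braids whose permutation is an $N$-cycle. Desbois, Heinemann and Ouvry [5] inferred from simulations that
$$E_N\,e^{i\pi\alpha K}=F_N(\alpha):=\prod_{k=1}^{N-1}\Big(1-\frac{N\alpha}{k}\Big),\qquad 0\le\alpha\le1. \tag{1}$$
A perturbative derivation is reported in [6], where perturbation theory is described as the only known method for $N>2$. Sen [7] found the symmetry $A_3(\alpha)=A_3(1-\alpha)$. All $A_n$ have been computed to second order at the boson and fermion points [8], and to that order only $A_2$ is singular. Kristoffersen, Mashkevich, Myrheim and Olaussen [6] conjectured that every $A_n$ with $n\ge3$ is analytic on the whole circle of statistics.

We prove a sum rule for all $N$, valid for unitary representations whose exchange eigenvalues lie on the closed upper half circle. It gives a nonperturbative proof of (1), and extends (1) to include the enclosed area and nonabelian characters. For example, the Alexander polynomial of the knot obtained by closing the braid has the mean
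$$E_N\,\Delta(e^{2\pi i\theta})=\frac{N\sin\pi\theta}{\sin N\pi\theta}\,F_N(\theta),\qquad 0<\theta<\frac1N. \tag{2}$$
We then show that the conjecture of [6] is true for $A_3$ and false for $A_4$:
$$A_4=\frac1{16}\Big(1+\frac{\log(2+\sqrt3)}{\sqrt3}\Big)\alpha^2-c\,|\alpha|^3+O(\alpha^4), \tag{3}$$
$$c=3\int_0^1\!ds\int_0^s\!dv\left[\frac{s(1-s)}{1+2s-2s^2-v^2}+\frac{v^2}{2(4s-2s^2-v^2)}\right]>0. \tag{4}$$
Numerically $c\approx0.295$. Throughout, ideal anyons are defined by the Friedrichs extension, and series in fugacity or density are understood coefficient by coefficient.

The sum rule is an index in the sense of Witten [9]. The supersymmetry behind it, and the special role of holomorphic states, are known [7,10]. Our use of it rests on the observation that the index can be written through the ordinary permutation sectors of the ideal gas, and that a single sector survives when the trap is removed.

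In Section 2 we prove the sum rule, and in Section 3 we apply it to braids of one cycle. Section 4 treats analyticity in $\alpha$ and justifies perturbation theory at the boson point. Section 5 contains the equation of state to third order. We end with some remarks.

## 2. A Sum Rule for Braids in Two Dimensions

We set the temperature equal to one, measure areas by $dA=d^2z/\pi$, and take $-\partial\bar\partial$ as the one-particle Hamiltonian. Its heat kernel is $\tau^{-1}e^{-|z|^2/\tau}$, so the squared thermal wavelength is the unit of area. We write $z_{ij}=z_i-z_j$.

For $\varpi\in S_N$, let $W_\varpi$ be the Wiener measure on paths with $z_j(1)=z_{\varpi(j)}(0)$. It is the product of unnormalized bridge measures, integrated over the starting points. Almost surely no two particles meet, so the paths define a braid $\beta\in B_N$ up to conjugacy. The exponent sum and twice the signed area are
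$$K=\frac1\pi\sum_{i<j}\int d\arg z_{ij},\qquad S=\sum_j\operatorname{Im}\int\bar z_j\,dz_j .$$
For a bounded class function $\chi$ on $B_N$ and $a,b>0$, put
$$Z_\varpi[\chi]=\int\chi(\beta)\exp\Big(i(b-a)S-ab\sum_j\int_0^1|z_j|^2d\tau\Big)\,dW_\varpi .$$

Let $\Gamma$ be a finite-dimensional unitary representation of $B_N$. A *$\Gamma$-function* is a multivalued vector function of $N$ distinct unordered points which is multiplied by $\Gamma(\beta)$ on continuation along $\beta$. Let $n_d$ be the dimension of the space of holomorphic $\Gamma$-functions $f$ which are homogeneous of degree $d$ and have $|f|^2$ locally integrable on $\mathbb C^N$. Set $h_\Gamma(y)=\sum_dn_dy^d$.

**Theorem 1.** *Suppose that the eigenvalues of the elementary exchange $\Gamma(\sigma_1)$ lie in $\{e^{i\pi\alpha}:0\le\alpha\le1\}$. Then for all $a,b>0$,*
$$\frac1{N!}\sum_{\varpi\in S_N}Z_\varpi[\operatorname{tr}\Gamma]\prod_i2\sinh\frac{aL_i}2=e^{-Nb/2}\,h_\Gamma(e^{-b}), \tag{5}$$
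*where the $L_i$ are the cycle lengths of $\varpi$.*

To prove this, put $\omega=(a+b)/2$, $Q_j=\bar\partial_j+\omega z_j$ and $J=\sum_j(z_j\partial_j-\bar z_j\bar\partial_j)$. Consider
$$H=\sum_j\big(-\partial_j\bar\partial_j+\omega^2|z_j|^2\big)+\frac{b-a}2J=\sum_jQ_j^*Q_j+N\omega+bJ .$$
This is the Laplacian in a uniform magnetic field plus the potential $ab\sum|z_j|^2$. Its Feynman–Kac–Itô weight is the exponential in $Z_\varpi$.

Tensor $\Gamma$ with the exterior algebra on generators $\xi_1,\dots,\xi_N$, which a braid permutes along with the particles. Let $\mathsf n=\sum\xi_j\xi_j^*$ be the exterior degree. By test functions we mean smooth functions of this tensor type with compact support away from the collisions. On them define
$$\mathcal D=\sum_j(\xi_jQ_j+\xi_j^*Q_j^*).$$
Since $[Q_i,Q_j^*]=2\omega\delta_{ij}$,
$$\mathcal D^2=\sum_jQ_j^*Q_j+2\omega\mathsf n,\qquad H+a\mathsf n=\mathcal D^2+N\omega+b(J-\mathsf n), \tag{6}$$
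and $J-\mathsf n$ commutes with $\mathcal D$. The hypothesis on $\Gamma$ enters through the next lemma. It plays the role of Chou's condition for Dirac operators on cones [11].

**Lemma 1.** *Under the hypothesis of Theorem 1, $\mathcal D$ is essentially self-adjoint.*

*Proof.* Let $u\in L^2$ satisfy $\mathcal D^*u=\pm i\kappa u$ with $\kappa^2>N\omega$. It is smooth away from the collisions. We must show that $u=0$.

We first show that $\nabla u$ is square integrable near a simple collision, where only one pair, say $z_1,z_2$, coincides. Use $w=z_{12}/\sqrt2=re^{i\phi}$ and orthonormal remaining coordinates $z'$. Multiply $u$ by a smooth local cutoff even in $w$, and project on an eigenspace of the local exchange in $\Gamma$, with eigenvalue $e^{i\pi\alpha}$. Call the result $v$. Then $(\mathcal D_w+\mathcal D')v\in L^2$, where $\mathcal D_w$ and $\mathcal D'$ are the anticommuting derivative parts of $\mathcal D$ in $w$ and $z'$.

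The exchange reverses $\xi_w=(\xi_1-\xi_2)/\sqrt2$. Thus the angular modes of $v$ have the form
$$f(r)e^{im\phi}+\xi_w\,g(r)e^{i(m+1)\phi},\qquad m\in\alpha+2\mathbb Z .$$
On each mode $\mathcal D_w$ is the radial Dirac operator
$$(f,g)\mapsto\tfrac12\big(-g'-(m+1)g/r,\ f'-mf/r\big).$$
Its null solutions are $(r^m,0)$ and $(0,r^{-m-1})$. Both lie in $L^2(r\,dr)$ near zero only if $-1<m<0$, and $0\le\alpha\le1$ excludes this. By Weyl's limit point criterion, $\mathcal D_w$ is essentially self-adjoint. Hence $\|\mathcal D_w\cdot\|=\frac12\|\nabla_w\cdot\|$ on its maximal domain.

Let $v^\delta$ be a mollification of $v$ in $z'$. Both $v^\delta$ and $\mathcal D'v^\delta$ belong to that domain, so anticommutation gives $\operatorname{Re}\langle\mathcal D_wv^\delta,\mathcal D'v^\delta\rangle=0$. Therefore $\|\nabla v^\delta\|\le2\|(\mathcal D_w+\mathcal D')v\|$, and $\nabla v\in L^2$.

Next, $\sum Q_j^*Q_j+N\omega$ is one quarter of a magnetic Laplacian. Kato's inequality [12] and $\mathcal D^2u=-\kappa^2u$ give
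$$\int|u|\,(-\nabla^2+\kappa')\varphi\le0,\qquad\kappa'=4(\kappa^2-N\omega)>0, \tag{7}$$
for scalar $\varphi\ge0$ in $C_c^\infty$ supported away from the collisions. Logarithmic cutoffs remove a subspace of real codimension two with vanishing cost in $H^1$. By the first step, (7) therefore extends across simple collisions.

The remaining collisions lie in finitely many subspaces of real codimension four. Logarithmic cutoffs remove each of these with vanishing cost in $H^2$. As $u\in L^2$, (7) holds for all nonnegative $\varphi\in C_c^\infty(\mathbb C^N)$, hence for all nonnegative $\varphi\in H^2$. Taking $\varphi=(-\nabla^2+\kappa')^{-1}|u|$ gives $u=0$. ∎

*Proof of Theorem 1.* The Feynman–Kac–Itô formula for the Friedrichs extension shows that $e^{-H}$ is trace class and that
$$\operatorname{Tr}(-1)^{\mathsf n}e^{-H-a\mathsf n}=\frac1{N!}\sum_\varpi\det(1-e^{-a}\varpi)\,Z_\varpi[\operatorname{tr}\Gamma].$$
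Here $\det(1-e^{-a}\varpi)=\prod_i(1-e^{-aL_i})$.

A full rotation acts through a central element of $B_N$. Hence $J$ has pure point spectrum, and its spectral projections preserve test functions. On each eigenspace of $J-\mathsf n$, the forms of $H+a\mathsf n$ and $\mathcal D^2$ differ by a constant, by (6). By Lemma 1, the Friedrichs extension of $\mathcal D^2$ is the square of the self-adjoint operator $\overline{\mathcal D}$. This operator changes the parity of $\mathsf n$, so its nonzero eigenvalues cancel from the trace.

By (6) and Lemma 1, its kernel consists exactly of the $L^2$ solutions of $\mathsf nu=0$, $Q_ju=0$. These are the square integrable functions $fe^{-\omega\sum|z_j|^2}$ with $f$ holomorphic, and on them $J$ measures the degree of $f$. The trace is thus $e^{-N\omega}h_\Gamma(e^{-b})$. Multiplication by $e^{Na/2}$ gives (5). ∎

## 3. Counting Braids of One Cycle

Take a Brownian bridge $\gamma$ of duration $N$ from $0$ to $0$, and cut it into the strands $z_j(\tau)=\gamma(j-1+\tau)$. This defines the expectation $E_N$.

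For a partition $\lambda$ of $n$, let $\chi_\lambda^\theta$ be the corresponding irreducible character of the Hecke algebra with $(\sigma_i-e^{i\pi\theta})(\sigma_i+e^{-i\pi\theta})=0$. For $0\le\theta<1/n$ this algebra is semisimple, its irreducible representations are unitary representations of $B_n$, and they branch as those of $S_n$ do [13]. With $s_\lambda$ the Schur functions and $p_k$ the power sums, put
$$\operatorname{Ch}(\beta)=\sum_{|\lambda|=n}\chi_\lambda^\theta(\beta)\,s_\lambda .$$

**Theorem 2.** *(a) For $0\le\alpha\le1$, $b>0$ and $y=e^{-b}$, as formal series in $t$,*
$$\sum_{N\ge1}\frac{t^N}{N^2}\,E_N\,e^{i\pi\alpha K+ibS}=b\log\sum_{N\ge0}\frac{t^N\,y^{N/2+\alpha N(N-1)/2}}{(1-y)(1-y^2)\cdots(1-y^N)} . \tag{8}$$
*The limit $b\to0$ gives (1).*

*(b) Let $N\ge2$ and $|\alpha|\le\theta<1/N$. Then*
$$E_N\big[e^{i\pi\alpha K}\operatorname{Ch}\big]=[u^N]\;uR'(u)\,e^{-N\alpha R(u)},\qquad R(u)=\sum_{k\ge1}F_k(\theta)\,p_k\frac{u^k}k . \tag{9}$$
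*In particular $E_N\operatorname{Ch}=F_N(\theta)\,p_N$, and (2) holds for the symmetric Alexander polynomial with $\Delta(1)=1$.*

*Proof.* We first count holomorphic functions. For $\Gamma=e^{i\pi\alpha K}$ they are $\prod_{i<j}z_{ij}^\alpha$ times a symmetric function. The Laurent series of the latter in $z_{ij}$ has only even powers, and square integrability excludes the negative ones. Thus
$$h_\Gamma(y)=y^{\alpha n(n-1)/2}\Big/\prod_{k=1}^n(1-y^k).$$

For (b), let $V_\lambda$ be the irreducible representation of $S_n$, $n\le N$. Let $\Upsilon$ be an invertible solution of the Knizhnik–Zamolodchikov system
$$d\Upsilon=\Upsilon\sum_{i<j}\big(\alpha+\theta\,(ij)\big)\,d\log z_{ij}$$
on $V_\lambda$. Its monodromy $\Gamma$ has character $e^{i\pi\alpha K}\chi^\theta_\lambda$ [14]. The exchange eigenvalues are $e^{i\pi(\alpha+\theta)}$ and $e^{i\pi(1+\alpha-\theta)}$, so Theorem 1 applies.

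The holomorphic $\Gamma$-functions are $\Upsilon g$, where $g$ is single valued, $S_n$-equivariant and holomorphic away from the collisions. Since $2\theta<1$, near a simple collision $\Upsilon=C\,w^{\alpha+\theta(ij)}M$, with $C$ constant and $M$ holomorphic, invertible and equivariant. The exponents of $w$ in $\Upsilon g$ are therefore $\alpha+\theta+2k$ and $1+\alpha-\theta+2k$, with $k\in\mathbb Z$. Square integrability is equivalent to $k\ge0$, that is, to holomorphy of $g$ at the collision. By Hartogs' theorem $g$ is then entire.

Conversely, for polynomial $g$ the plurisubharmonic function $|\Upsilon g|^2$ is bounded near simple collisions. It is then locally bounded everywhere, because plurisubharmonic functions extend across analytic sets of complex codimension two [15].

The sum of all transpositions acts on $V_\lambda$ as the sum of contents $c(\lambda)$. The graded multiplicity of $V_\lambda$ in the polynomials is $s_\lambda(1,y,y^2,\dots)$ [16]. Hence
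$$h_\Gamma(y)=y^{\alpha n(n-1)/2+\theta c(\lambda)}\,s_\lambda(1,y,y^2,\dots).$$

We now take connected parts. Let $\chi=e^{i\pi\alpha K}$ in case (a) and $\chi=e^{i\pi\alpha K}\operatorname{Ch}$ in case (b), where we work modulo $t^{N+1}$. In both cases $\chi$ is bounded, and it is multiplicative on braids placed side by side. In (b) this is the Littlewood–Richardson rule.

The strands of each cycle join into a loop. For loops $\gamma_1,\dots,\gamma_r$ of durations $L=(L_1,\dots,L_r)$, define
$$\chi^c=\sum_{\{I_1,\dots,I_k\}}(-1)^{k-1}(k-1)!\prod_l\chi\big((\gamma_i)_{i\in I_l}\big),$$
the sum being over set partitions of $\{1,\dots,r\}$. Write $\langle\cdot\rangle_L$ for the expectation over independent bridges based at $w_1=0,w_2,\dots,w_r$, followed by integration over $dA(w_2)\cdots dA(w_r)$.

The function $\chi^c$ vanishes if a straight line separates the loops into two nonempty groups. So it vanishes unless every $|w_i|$ is at most twice the sum of the diameters. The diameters have Gaussian tails, and therefore $\langle|\chi^c|\rangle_L<\infty$.

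Let $\mathcal Z$ be the generating series in $t$ of the right sides of (5), summed against $s_\lambda$ in case (b). We apply the exponential formula and integrate over the common translation of the loops. The sum rule becomes
$$\sum_{r\ge1}\frac1{r!}\sum_L\ \prod_{i=1}^r\frac{2\sinh(aL_i/2)\,t^{L_i}}{L_i^2}\ \frac{\big\langle\chi^c\,e^{i(b-a)S-abI}\big\rangle_L}{ab\,(L_1+\dots+L_r)}=\log\mathcal Z . \tag{10}$$
Here $I\ge0$ is the moment of inertia of the paths about their barycentre.

The right side does not depend on $a$, while the terms with $r$ loops are $O(a^{r-1})$. Letting $a\to0$ gives
$$\Phi:=\sum_n\frac{t^n}{n^2}E_n[\chi\,e^{ibS}]=b\log\mathcal Z,$$
which proves (8).

It remains to let $b\to0$. With $t=e^\mu$ we have $\partial_\alpha\mathcal Z=-\frac b2(\partial_\mu^2-\partial_\mu)\mathcal Z$, that is,
$$\partial_\alpha\Phi=-\tfrac12(\partial_\mu\Phi)^2-\tfrac b2(\partial_\mu^2-\partial_\mu)\Phi . \tag{11}$$
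By bounded convergence in its integrated form, this equation also holds at $b=0$. There it determines the coefficients of $\Phi$ recursively from $R(t)=\partial_\mu\Phi|_{\alpha=0}$. The solution is $\partial_\mu\Phi=R(u)$ with $u=te^{-\alpha R(u)}$. Lagrange inversion gives
$$E_N\chi=[u^N]\,uR'(u)e^{-N\alpha R(u)}.$$
In case (a), $R=-\log(1-u)$, and we obtain (1).

To find $R$ in case (b), put $\alpha=0$. The number $c(\lambda)$ is the eigenvalue on $s_\lambda$ of the operator [16]
$$\tfrac12\sum_{i,j}\big[(i+j)p_ip_j\,\partial_{p_{i+j}}+ij\,p_{i+j}\,\partial_{p_i}\partial_{p_j}\big].$$
The same limit therefore gives, at $b=0$,
$$\partial_\theta\Phi=-\tfrac12\sum_{i,j}ij\,p_{i+j}\,\partial_{p_i}\Phi\,\partial_{p_j}\Phi,\qquad\Phi|_{\theta=0}=\sum_nt^np_n/n^2 .$$
For $\Phi$ linear in the $p_n$, this is the recursion just solved. By uniqueness $E_n\operatorname{Ch}=F_n(\theta)p_n$, which proves (9).

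Finally, Jones' formula [17] reads
$$\Delta(e^{2\pi i\theta})=\frac{\sin\pi\theta}{\sin N\pi\theta}\sum_{k=0}^{N-1}(-1)^k\chi^\theta_{(N-k,1^k)} .$$
Together with $p_N=\sum_k(-1)^ks_{(N-k,1^k)}$, it gives (2). ∎

For $N=1$, (8) is Lévy's area formula. Since $S$ has exponential moments and reflection reverses $(K,S)$, it determines the joint law of $K$ and $S$ for every $N$. In particular,
$$\operatorname{Prob}(K=k)=\int_0^1F_N(\alpha)\cos\pi k\alpha\;d\alpha .$$
For three strands this is $1/4$ at $k=0$ and $9/(\pi k)^2$ at even $k\ne0$.

The series $\mathcal Z$ themselves are familiar. In case (a) it is the partition function of the lowest Landau level [18]. In case (b) with $\alpha=0$ it has the form of the Mariño–Vafa series [19].

## 4. Virial Coefficients as Functions of the Statistics

From now on $\chi=e^{i\pi\alpha K}$ and $G_L=\langle\chi^c\rangle_L$. As in [6], the pressure is the formal series
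$$P=\sum_NP_Nt^N=\sum_{r\ge1}\frac1{r!}\sum_LG_L\prod_i\frac{t^{L_i}}{L_i^2}.$$
By the support property of $\chi^c$, the $P_N$ are the limits of the cluster coefficients in large discs with Dirichlet walls. The density is $\rho=\partial_\mu P$, and the free energy is $f=\mu\rho-P$. For $n\ge2$ we have $A_n=(n-1)[\rho^n]f$, a polynomial in $P_2,\dots,P_n$. It is even in $\alpha$ and has period two.

**Theorem 3.** *Each $A_n$ is real analytic for $0<\alpha<2$, and its restriction to $[0,1]$ continues analytically through $\alpha=0$. The coefficient $A_3$ has period one and is real analytic on $\mathbb R$.*

Thus $A_3$ is an exponentially convergent series in $\cos2\pi k\alpha$, which is the form expected in [3,4].

We first localize. Let $U_R(z)=(|z|-R)_+^2$, and let $\varphi$ be a smooth function supported in the unit disc with $\int\varphi\,dA=1$. Define $G_L^R$ by integrating over $w_1$ as well, and inserting the factor
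$$\frac1N\sum_j\varphi(z_j(0))\ \exp\Big(-\sum_j\int_0^1U_R(z_j)\,d\tau\Big),\qquad N=\sum_iL_i .$$
Gaussian tails give $|G_L^R-G_L|\le Ce^{-R^2/C}$ for real $\alpha$.

Each $G^R_L$ is a polynomial in traces $\operatorname{Tr}\varpi e^{-H}$ and $\operatorname{Tr}\sum_j\varphi(z_j)\,\varpi e^{-H}$, where $H$ now describes $n\le N$ particles in the potential $U_R$, in the magnetic gauge. The resulting $P_N^R$ involve only traces over symmetric functions. We use two facts.

**(i)** Let $H_0$ be one plus a magnetic Laplacian plus $\sum_jU_R(z_j)$. The diamagnetic and Golden–Thompson inequalities give $\operatorname{Tr}H_0^{-k}\le CR^{2n}$ for $k=2n+1$ and $R\ge1$. If $Y(\alpha)$ is holomorphic with $\|Y\|\le\frac12$, then $H=H_0^{1/2}(1+Y)H_0^{1/2}$ is a holomorphic sectorial family [12]. In Schatten norms,
$$\|e^{-H}\|_1\le\|H^{-1}\|_k^k\,\|H^ke^{-H}\|\le CR^{2n}.$$

**(ii)** Suppose that $g_R$ is holomorphic and $O(R^m)$ in a disc, and that $|g_R-g|\le Ce^{-R^2/C}$ on one of its radii. The two-constants theorem gives $|g_{R+1}-g_R|\le C'e^{-R^2/C'}$ on the concentric disc of half the size. So $g$ extends holomorphically to that disc, with a bound depending only on the given constants.

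Now fix $0<\alpha_0<2$. Test functions of statistics $\alpha_0$ satisfy a Hardy inequality of the kind studied in [20]:
$$\int\frac{|\psi|^2}{|z_{12}|^2}\le C_{n,\alpha_0}\int|\nabla\psi|^2 . \tag{12}$$
To see this, fix the midpoint of $z_1,z_2$ and all other particles. Let $d_k$ be the distance from $z_k$ to the midpoint. On circles $|z_{12}|<2\min_{k\ge3}d_k$, the angular momenta lie in $\alpha_0+2\mathbb Z$ and are bounded away from zero. Elsewhere $|z_{12}|^{-2}\le2\sum_k(|z_{12}|^2+d_k^2)^{-1}$, and the four-dimensional Hardy inequality applies to $|\psi|$.

The statistical vector potential is bounded by $\sum|z_{ij}|^{-1}$. By (12), changing $\alpha_0$ to a complex $\alpha$ is a form perturbation with $\|Y\|\le C|\alpha-\alpha_0|$ near $\alpha_0$, uniformly in $R$. Facts (i) and (ii) prove that $P_N$ is analytic at $\alpha_0$.

At the boson point (12) fails. There we use a probabilistic form of the nonunitary transformation of [21]. For $0<\varepsilon\le1$, define the Itô integral
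$$X=\sum_{k<l}\int_0^1v_\varepsilon(z_{kl})\,dz_{kl},\qquad v_\varepsilon(z)=\frac{1-e^{-|z|^2/\varepsilon}}z .$$
Let $G_L^\varepsilon(\alpha,b)=\langle\chi_\varepsilon^c\,e^{ibS}\rangle_L$ with $\chi_\varepsilon=e^{\alpha X}$, and let $G_L(\alpha,b)=\langle\chi^ce^{ibS}\rangle_L$.

**Lemma 2.** *For each $L$, these functions of $\alpha\ge0$ and real $b$ extend holomorphically to a neighbourhood of $(0,0)$ in $\mathbb C^2$ which does not depend on $\varepsilon$. There $G_L^\varepsilon\to G_L$ uniformly as $\varepsilon\to0$.*

*Proof.* Write $X=\sum_{i\le j}X_{ij}$ according to the loops that contain the two strands. The real part of $v_\varepsilon\,dz$ is exact, and the Itô correction is $-\bar\partial v_\varepsilon\,d\tau=-\varepsilon^{-1}e^{-|z|^2/\varepsilon}d\tau$. Hence $\operatorname{Re}X_{ij}\le0$. Since the strands do not meet, $X\to i\pi K$ in probability.

For $i\ne j$, $w=w_i-w_j$, $0\le\alpha\le1$ and each $p<\infty$,
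$$\|e^{\alpha X_{ij}}-1\|_{L^p}\le Ce^{-|w|^2/C},\qquad\|X_{ij}\|_{L^p}\le C_\varepsilon e^{-|w|^2/C}, \tag{13}$$
with $C$ independent of $\varepsilon$. Indeed, outside an event of probability $O(e^{-|w|^2/C})$ both loops have diameter below $|w|/4$. The integrals of $dz/z$ then cancel, and the remaining integrand is $O(e^{-|w|^2/4})$ for $|w|\ge1$. Burkholder's inequality applies because a bridge is a Brownian motion plus a drift whose total variation has all moments.

Mayer's expansion reads
$$\chi^c_\varepsilon=\prod_ie^{\alpha X_{ii}}\sum_{\text{connected graphs}}\ \prod_{\text{edges }ij}(e^{\alpha X_{ij}}-1). \tag{14}$$
Hölder's inequality along a spanning tree gives $\|\chi^c_\varepsilon\|_{L^2}\le Ce^{-\sum|w_i|^2/C}$. Since $S$ has exponential moments, the following hold for $0\le\alpha\le1$ and small complex $b$. The functions $G_L^\varepsilon$ are uniformly bounded, holomorphic in $b$, and convergent to $G_L$. Their localization error is at most $Ce^{-R^2/C}$, uniformly in $\varepsilon$.

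Next let $b$ be real, $|b|\le1$. By Itô's formula, the weight $e^{\alpha X+ibS}$ corresponds, up to an additive constant, to
$$H=H_0-\alpha V,\qquad V=\sum_{k<l}v_\varepsilon(z_{kl})(\bar\nabla_k-\bar\nabla_l),\qquad\bar\nabla=\bar\partial-\tfrac b2z . \tag{15}$$
Here $H_0=H_1+\sum_jU_R(z_j)$, and $H_1$ is one plus the Laplacian in the uniform field.

Let $\Pi,\Pi'$ be components of the magnetic gradient. Their commutators are constants, and $\nabla^2U_R\le4$. Integration by parts therefore gives
$$\|\Pi\Pi'u\|\le C\|H_1u\|\le C'\|H_0u\|.$$
Thus $H_1^s\,\Pi\,H_0^{-1/2-s}$ is bounded for $s=0$ and $s=\frac12$, and by interpolation for $s=\frac14$.

In the plane, $|w|^{-1}\le C(-\nabla_w^2)^{1/2}$ [22]. By diamagnetism, $|z_{kl}|^{-1/2}H_1^{-1/4}$ is bounded. Since $|v_\varepsilon(z)|\le1/|z|$ and $H_1\le H_0$, we conclude that
$$\|H_0^{-1/4}VH_0^{-3/4}\|\le C$$
uniformly in $\varepsilon$, $R$ and $b$.

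So (i) applies to $H_0^{1/4}HH_0^{-1/4}$ for small complex $\alpha$. This conjugation preserves the traces and commutes with permutations. Also $H_0^{1/4}\varphi H_0^{-1/4}$ is uniformly bounded, by interpolation. By (ii), $G_L^\varepsilon(\cdot,b)$ is holomorphic and uniformly bounded in a fixed disc $|\alpha|<\delta$.

We combine the two bounds by Bernstein's argument for separately analytic functions. Expand $G_L^\varepsilon$ in Chebyshev polynomials of $\alpha\in[0,\delta/2]$. The $k$th coefficient is holomorphic and $O(1)$ for small complex $b$. For real $b$ it is $O(\eta^k)$ with some $\eta<1$. By the two-constants theorem it is $O(\eta^{k/2})$ near $b=0$. This gives a uniformly bounded extension near $(0,0)$, and Vitali's theorem finishes the proof. ∎

*Proof of Theorem 3.* Only the assertion about $A_3$ remains. The parity of $K$ is that of the permutation. Together with reflection, this gives $G_L(1-\alpha)=(-1)^{N-r}G_L(\alpha)$. The same holds for the terms of (10) when $a=b$. From $A_3=4P_2^2-2P_3$, the part of $A_3$ odd under $\alpha\to1-\alpha$ is
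$$G_2G_{11}-\tfrac12G_{21}.$$

Let $0\le\alpha\le1$ and $s=\alpha-\frac12$, and put $a=b\to0$ in (10). The even part of the coefficient of $t^2$ gives
$$\tfrac14G_{11}=\lim\frac1{2b^2}\Big[\frac{\cosh bs}{\cosh(b/2)}-1\Big]=\tfrac14\big(s^2-\tfrac14\big).$$
The odd part of the coefficient of $t^3$ gives
$$\tfrac16G_{21}=\lim\frac1{4b^2}\Big[\frac{\sinh bs}{\sinh(b/2)}-\frac{\sinh3bs}{\sinh(3b/2)}\Big]=-\tfrac23s\big(s^2-\tfrac14\big).$$
Since $G_2=-2s$ by (1), the odd part of $A_3$ vanishes. This is Sen's symmetry [7]. Hence $A_3$ has period one, and analyticity at $\alpha=1$ implies analyticity at $\alpha=0$. ∎

## 5. Equation of State to Third Order

For $r=2,3$ and positive integers $L_1,\dots,L_r$, let $m_L$ be the Haar probability measure on the group
$$\{u\in(\mathbb R/\mathbb Z)^r:\ \textstyle\sum_iL_iu_i\in\mathbb Z\}.$$
With $0\le u_i<1$ and $u_{r+1}=u_1$, define
$$g=\sum_iL_iu_i(1-u_i),\qquad j(L)=\int\frac{1-\frac12\sum_{i=1}^r(u_i-u_{i+1})^2}{g}\,dm_L ,$$
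$$\Psi_2(x)=\frac14\sum_Lj(L_1,L_2)\,x^{L_1+L_2},\qquad\Psi_3(x)=\frac13\sum_Lj(L_1,L_2,L_3)\,x^{L_1+L_2+L_3}.$$

**Theorem 4.** *Let $x=1-e^{-\rho}$ and $\nu=e^\rho-1$, and let $f_0$ be the free energy of ideal bosons. Coefficient by coefficient in $\rho$, as $\alpha\to0$,*
$$f=f_0+|\alpha|\rho^2+\alpha^2\Big[\frac{\rho^2\nu}{24}+\frac{\rho(\nu-\rho)}2-\Psi_2(x)\Big]+|\alpha|^3\Big[\Psi_3(x)-\frac{\rho\nu^2}2\Big]+O(\alpha^4). \tag{16}$$
*In particular, (3) and (4) hold. The coefficient of $|\alpha|^3$ in $A_n$ is nonzero for $n=4$ and for infinitely many other $n$.*

*Proof.* Take $\alpha\ge0$. By Lemma 2 we may compute the Taylor coefficients at fixed $\varepsilon$ and then let $\varepsilon\to0$. By (13) we may expand (14) under the integral. The result is a sum over connected multigraphs. The vertices are loops, and each edge, including an edge from a loop to itself, carries a factor $\alpha X_{ij}$.

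*Removal of cut edges.* Suppose that deleting an edge between loops $\gamma,\gamma'$ disconnects the graph. All other factors are unchanged if one side is translated or turned through $\pi$. We have
$$\lim_{R\to\infty}\int_{|w|<R}v_\varepsilon(z+w)\,dA(w)=\bar z,$$
with a bound $C(1+|z|)$. Integration over the relative translation thus replaces the edge by $\alpha\sum\int\bar z_{kl}\,dz_{kl}$, summed over strands $k$ of $\gamma$ and $l$ of $\gamma'$.

The turn through $\pi$ removes the mixed terms. Since $\oint\bar\gamma\,d\gamma=iS-L/2$, what is left is
$$\alpha L'\,(iS-L/2)+\alpha L\,(iS'-L'/2).$$
This factor is invariant under translations and rotations of either side, so the step can be repeated for every cut edge.

Let $\widehat\Phi(\mu,b)$ be the sum over connected graphs without cut edges, with a weight $e^{ibS}$ on each loop. Then $P$ is a sum over trees of such graphs. This sum is the usual tree expansion of a stationary value:
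$$P(\mu)=\operatorname*{stat}_{\mu',b}\Big[\widehat\Phi\big(\mu'-\tfrac b2,b\big)-\frac{(\mu'-\mu)b}\alpha\Big].$$
Differentiation in $\mu$ gives $b=\alpha\rho$. Hence
$$f(\rho)=\tfrac12\alpha\rho^2+\mathcal F(\rho,\alpha\rho),\qquad\mathcal F(\rho,b)=\operatorname*{stat}_\mu\big[\mu\rho-\widehat\Phi(\mu,b)\big]. \tag{17}$$
We need $\widehat\Phi$ up to terms of total degree four in $(\alpha,b)$, which we denote by $O_4$.

*One loop.* By Lemma 2, the one-loop part of $\widehat\Phi$ tends to the function $\Phi$ of Theorem 2(a). By (11), its Legendre transform satisfies
$$\partial_\alpha\mathcal F_1=\tfrac12\rho^2+\tfrac b2\big(1/\partial_\rho^2\mathcal F_1-\rho\big).$$
At $\alpha=0$, $\Phi=\sum_nt^nb/(2n\sinh\frac{nb}2)$, so that $\mathcal F_1=f_0+b^2\nu/24+O(b^4)$. Also $f_0'=\log x$ and $f_0''=1/\nu$. Integration in $\alpha$ gives
$$\mathcal F_1=f_0+\frac{\alpha\rho^2}2+\frac{b^2\nu}{24}+\frac{\alpha b(\nu-\rho)}2-\frac{\alpha^2b\,\nu^2}4+O_4 . \tag{18}$$

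*Several loops.* The remaining graphs with at most three edges are the double edge, the double edge with one self-edge, the triple edge and the triangle. Each edge is a chord joining two points whose times agree modulo one, and the chords cut the loops into arcs. We insert
$$v_\varepsilon(z)=\int e^{-\varepsilon|q|^2}e^{i(q\bar z+\bar qz)}\,\frac{dA(q)}{iq}$$
and let (15) act on plane waves. At $b=0$ this gives the following rules.

- An arc of duration $\ell$ and momentum $k$ carries $t^\ell e^{-\ell|k|^2}$.
- A chord that changes $(k,k')$ into $(k+q,k'-q)$ carries $\alpha\,e^{-\varepsilon|q|^2}(k-k')/q$.
- Independent momenta are integrated with $dA$, and chord times over $\mathbb R/\mathbb Z$. Durations are summed over the positive values compatible with these times. Each diagram is divided by the order of its symmetry group.

The momentum that circulates through a double edge or a triangle is integrated last. This is Plancherel's formula in the relative positions, which applies by (13). When that momentum is fixed and nonzero, the other integrals converge absolutely. For the triple edge all integrals do.

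If the three chords of a triple edge have the same cyclic order on both loops, their rational factor is
$$\frac{8\,r_1r_2r_3}{(r_2-r_1)(r_3-r_2)(r_1-r_3)},$$
where the $r_i$ are the successive relative momenta. Time reversal changes its sign and preserves all Gaussian factors. This diagram is therefore zero.

Apart from one insertion treated below, the other diagrams are rings of $r=2$ or $3$ bubbles. Bubble $i$ has a forward arc of duration $L_iu_i$ and momentum $k_i+q/2$, and a backward arc of duration $L_i(1-u_i)$ and momentum $k_i-q/2$. The measure on durations is $(\prod_iL_i)\,m_L$. Moreover,
$$\int e^{-L_iu_i|k_i+q/2|^2-L_i(1-u_i)|k_i-q/2|^2}dA(k_i)=L_i^{-1}e^{-L_iu_i(1-u_i)|q|^2}. \tag{19}$$
This Gaussian has mean $k_i=(\frac12-u_i)q$, and a holomorphic polynomial integrates to its value at the mean.

Put $h_i=(k_i-k_{i+1})/q$, so that $\sum h_i=0$. At the chord between bubbles $i$ and $i+1$, the strands either stay in their bubbles or cross over. The corresponding rational factors are $-(1+h_i)$ and $-(1+1/h_i)$.

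The double edge has $r=2$, no crossover, and symmetry factor $\frac14$. After the momentum integrations its integrand is
$$\frac{(1+h)(1-h)}{g+2\varepsilon},\qquad h=u_2-u_1. \tag{20}$$
For fixed $L$ this is uniformly bounded. Indeed, the two arcs leaving one of the chords both have duration at least $\frac12$, so $g$ dominates a multiple of one of $1\pm h$. The limit is $\alpha^2\Psi_2(t)$.

We also need this diagram to first order in $b$. With the weight $e^{ibS}$, the Fourier mode of frequency $\zeta$ of a loop has variance $1/\big(L(\zeta^2-ib\zeta)\big)$. To first order, the total mass and the variances of increments are unchanged, while for the Itô increment
$$E\Big[d\gamma(\tau)\ \overline{\gamma(\tau)-\gamma(\tau-Lu)}\Big]=-\Big(u+\frac b2Lu(1-u)\Big)d\tau .$$
By Gaussian integration by parts, each factor $-(1\pm h)$ is the sum of these coefficients over the two loops. Thus $1\pm h$ becomes $1\pm h+bg/2$, and the numerator of (20) gains $bg$. In the limit this contributes $\alpha^2b\,t^2/\big(4(1-t)^2\big)$.

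Now add a self-edge that does not separate the two ends of the double edge on its loop. It cuts off an arc of integer duration $l$, and its rational factor is $-1$. Integration over that arc gives
$$-\frac{\alpha\,t^l}{l+\varepsilon}\exp\Big(-\frac{\varepsilon l}{l+\varepsilon}|k|^2\Big).$$
The exponential only lengthens one arc, so the bound on (20) persists. The insertion can be made at any point of the loops, and the limit is $\alpha^3\log(1-t)\,\partial_\mu\Psi_2(t)$.

There remain the rings with $r=3$. Reversing the orientation of the ring changes the sign of every $h_i$, so only the even part of the product of the three factors contributes. Put $e_2=h_1h_2+h_2h_3+h_3h_1=-\frac12\sum h_i^2$. Using $\sum h_i=0$, and omitting the common factor $-\alpha^3$, we find:

| Diagram | Product | Even part | Symmetry factor |
|---|---|---|---|
| triangle | $\prod(1+h_i)$ | $1+e_2$ | $1/6$ |
| double edge, separating self-edge | $(1+h_1)(1+h_2)(1+1/h_3)$ | $h_1h_2$ | $1/2$ |
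| triple edge, opposite cyclic orders | $\prod(1+1/h_i)$ | $1$ | $1/6$ |

The ring with two crossovers has a single loop and is already contained in (18).

All poles in the $h_i$ have cancelled. The regulators are Gaussian factors at most one, and they keep the means of $k_i/q$ in $[-\frac12,\frac12]$. By (19), each integrand is therefore bounded by $C/g$ after the momentum integrations.

Now $g\ge3\prod_i\big(L_iu_i(1-u_i)\big)^{1/3}$, and any two of the $u_i$ are independent and uniform under $m_L$. The Cauchy–Schwarz inequality gives
$$\int g^{-1}dm_L\le C\,(L_1L_2L_3)^{-1/3}. \tag{21}$$
So dominated convergence applies. After symmetrization in the bubbles, the three rows add up to $\frac13(1+e_2)$, and their limit is $-\alpha^3\Psi_3(t)$.

The part of $\widehat\Phi$ with several loops is thus
$$\alpha^2\Psi_2(t)+\frac{\alpha^2b\,t^2}{4(1-t)^2}+\alpha^3\log(1-t)\,\partial_\mu\Psi_2(t)-\alpha^3\Psi_3(t)+O_4 .$$
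To this order, $\mathcal F$ is $\mathcal F_1$ minus this expression evaluated at $\mu=\partial_\rho\mathcal F_1=\log x+\alpha\rho+\cdots$. The shift $\alpha\rho$ cancels the logarithmic term. Hence
$$\mathcal F=\mathcal F_1-\alpha^2\Psi_2(x)-\tfrac14\alpha^2b\,\nu^2+\alpha^3\Psi_3(x)+O_4 .$$
Together with (17) and (18), this proves (16).

*The fourth coefficient.* Put $\Lambda=\log(2+\sqrt3)/\sqrt3$. Elementary integration gives
$$j(1,1)=2,\qquad j(2,1)=\tfrac32,\qquad j(3,1)=\tfrac43-\tfrac\Lambda6,\qquad j(2,2)=1+\tfrac\Lambda4 .$$
The second-order terms of $A_3$ and $A_4$ are therefore $\alpha^2/12$ and $(1+\Lambda)\alpha^2/16$, in agreement with [8].

For $L=(1,1,1)$ the integrand of $j$ is identically $\frac32$. Since $\rho\nu^2=x^3+\frac52x^4+\cdots$,
$$\Psi_3(x)-\tfrac12\rho\nu^2=\big(j(2,1,1)-\tfrac54\big)\rho^4+O(\rho^5).$$
The term $\rho^3$ cancels, as Theorem 3 independently requires.

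For $L=(2,1,1)$, put $s=u_2+u_3$ and $v=|u_2-u_3|$. By the symmetry $u\to1-u$ we may take $s\le1$. Then $(s,v)$ has density two on $0\le v\le s\le1$, and $2u_1$ equals $1-s$ or $2-s$ with equal probability. In these two cases the integrand of $j$ is, respectively,
$$\frac32-\frac{s(1-s)}{1+2s-2s^2-v^2},\qquad1-\frac{v^2}{2(4s-2s^2-v^2)} .$$
Both subtracted fractions are positive inside the triangle. Thus $3\big(j(2,1,1)-\frac54\big)=-c<0$, which proves (3) and (4).

*Higher coefficients.* By (21), $\Psi_3$ converges for $|x|<1$, and for $0\le x<1$,
$$|\Psi_3(x)|\le C\Big(\sum_lx^ll^{-1/3}\Big)^3\le C'(1-x)^{-2}=C'e^{2\rho}.$$
The coefficient of $|\alpha|^3$ in (16) is therefore analytic on $\rho\ge0$ and asymptotic to $-\frac12\rho e^{2\rho}$ as $\rho\to\infty$. It is not a polynomial, so infinitely many of its Taylor coefficients are nonzero. ∎

## 6. Concluding Remarks

Under the half-circle condition on the exchange eigenvalues, the Wiener weights of braids obey an exact sum rule for every number of strands. It solves the count by exponent sum and area for braids of one cycle, although the $N$-anyon spectrum remains unknown. It also yields the symmetry that makes $A_3$ analytic.

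That regularity ends at four particles. By Theorems 3 and 4 and integration by parts, the coefficient of $\cos\pi k\alpha$ in $A_4$ is
$$-\frac{12c}{(\pi k)^4}+O(k^{-6}),$$
whereas the Fourier coefficients of $A_3$ decay exponentially. The Monte Carlo data of [6] required a negative correction to the shortest Fourier series, concentrated on the bosonic side. This agrees in sign with the term $-c|\alpha|^3$.

We have not proved that the cubic term is nonzero for every $n\ge5$, although (16) reduces each case to explicit double integrals. We make no assertion about convergence of the virial series. The mean characters of representations with exchange eigenvalues in both open half circles also remain to be found.

## References

[1] J. M. Leinaas and J. Myrheim, Nuovo Cimento B **37**, 1 (1977); F. Wilczek, Phys. Rev. Lett. **49**, 957 (1982); Y.-S. Wu, Phys. Rev. Lett. **52**, 2103 (1984).

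[2] D. Arovas, J. R. Schrieffer, F. Wilczek and A. Zee, Nucl. Phys. B **251**, 117 (1985).

[3] S. R. Jain and D. Alonso, *Quantum chaos, random matrix theory, and statistical mechanics in two dimensions – a unified approach*, arXiv:chao-dyn/9609013.

[4] J. Myrheim and K. Olaussen, Phys. Lett. B **299**, 267 (1993); S. Mashkevich, J. Myrheim and K. Olaussen, arXiv:hep-th/9602171.

[5] J. Desbois, C. Heinemann and S. Ouvry, *Anyonic partition functions and windings of planar Brownian motion*, arXiv:cond-mat/9407059.

[6] A. Kristoffersen, S. Mashkevich, J. Myrheim and K. Olaussen, *The fourth virial coefficient of anyons*, arXiv:cond-mat/9711169. The conjecture precedes their Eq. (5). The perturbative derivation of our (1) is their Ref. 26.

[7] D. Sen, Phys. Rev. Lett. **68**, 2977 (1992); Phys. Rev. D **46**, 1846 (1992).

[8] A. Dasnières de Veigy and S. Ouvry, Phys. Lett. B **291**, 130 (1992); Nucl. Phys. B **388**, 715 (1992); R. Emparan and M. A. Valle Basagoiti, arXiv:hep-th/9304103.

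[9] E. Witten, Nucl. Phys. B **202**, 253 (1982).

[10] M. Leblanc, G. Lozano and H. Min, Ann. Phys. **219**, 328 (1992); Y. Nakayama, JHEP **10** (2008) 083; N. Doroud, D. Tong and C. Turner, arXiv:1511.01491 and arXiv:1611.05848.

[11] A. W. Chou, Trans. Amer. Math. Soc. **289**, 1 (1985).

[12] T. Kato, Israel J. Math. **13**, 135 (1972); *Perturbation Theory for Linear Operators*, 2nd ed. (Springer, 1976), Chs. VII and IX.

[13] H. Wenzl, Invent. Math. **92**, 349 (1988).

[14] T. Kohno, Ann. Inst. Fourier **37**, no. 4, 139 (1987).

[15] H. Grauert and R. Remmert, Math. Z. **65**, 175 (1956).

[16] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995); I. P. Goulden, Trans. Amer. Math. Soc. **344**, 421 (1994).

[17] V. F. R. Jones, Ann. of Math. **126**, 335 (1987).

[18] A. Dasnières de Veigy and S. Ouvry, Phys. Rev. Lett. **72**, 600 (1994).

[19] M. Mariño and C. Vafa, arXiv:hep-th/0108064.

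[20] D. Lundholm and J. P. Solovej, Commun. Math. Phys. **322**, 883 (2013).

[21] J. McCabe and S. Ouvry, Phys. Lett. B **260**, 113 (1991); D. Sen, Nucl. Phys. B **360**, 397 (1991).

[22] I. W. Herbst, Commun. Math. Phys. **53**, 285 (1977).
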